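# Loss aversion and the existence of behavioral mean-variance equilibrium

Claude

*Autonomous unpublished manuscript*

**A B S T R A C T**

This paper asks when a complete market with finitely many behavioral mean-variance investors has an equilibrium. The investors distort the probabilities of gains and losses by two functions $w_\pm$ that are reversed S-shaped near the endpoints, with $w_+'(0+)=w_-'(1-)=\infty$. They weight losses by a coefficient $\ell$. Claims are bounded, aggregate wealth is bounded with a bounded density, randomization is available, and a no-satiation condition holds. If $\ell w_-'(z)\ge w_+'(1-z)$ for all $z$, then every economy made up of sufficiently small investors has an exact equilibrium, and its pricing kernel is unique. If the inequality fails in the range where both distortions are pessimistic, there is an aggregate wealth for which no finite economy of such investors has an equilibrium, however numerous and small they are. For Tversky–Kahneman distortions with a common exponent $\gamma\in[0.6,1)$, the two results meet at the threshold $\ell=1/\gamma$.

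## 1. Introduction

The mean-variance theory of Markowitz (1952) owes much of its influence to the equilibrium model that Sharpe (1964) built on it. Experiments show, however, that people overweight unlikely extreme outcomes and treat gains and losses differently (Tversky & Kahneman, 1992). Using the quantile approach of Jin and Zhou (2008) and He and Zhou (2011), Bi, Jin, and Meng (2018) brought separate distortions for gains and losses into the mean-variance problem. They took an atomless pricing kernel as given, and observed that the optimal wealth can jump as it crosses its behavioral mean.

Can a market of such investors clear? Their preferences are not convex, so the classical theory offers approximate equilibria (Starr, 1969) or requires a continuum of agents (Aumann, 1966). Under prospect theory, Barberis and Huang (2008) found equilibria in which identical investors hold different portfolios. De Giorgi, Hens, and Rieger (2010) gave examples of nonexistence and an existence theorem for a continuum of investors.

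For finitely many rank-dependent agents, Xia and Zhou (2016) and Jin, Xia, and Zhou (2019) gave sufficient conditions for a comonotone equilibrium, and Boonen, Liu, and Wang (2021) studied markets restricted to comonotone trades. Araujo, Chateauneuf, Gama, and Novinski (2018) combined risk lovers with sufficiently wealthy risk averters. Lauzier, Lin, Wakker, and Wang (2026) obtained equilibria with lotteries for homogeneous agents with reversed S-shaped distortions, under small-stake conditions.

The model of Bi et al. (2018) presents two further difficulties. Because there are two distortions, the problem need not be convex even in terms of quantiles. Because the usual distortions have infinite slope at zero, investors demand lotteries whose densities are not bounded below, and finitely many such lotteries must add up to aggregate wealth in every state.

We add a loss-aversion coefficient $\ell$ to the model, so that $\ell=1$ is the original case. Under the assumptions of Section 2, our contribution has three parts.

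First, when $\ell w_-'(z)\ge w_+'(1-z)$ for all $z$, economies of sufficiently small investors, of finitely many types, have an exact equilibrium with a unique pricing kernel. The allocation is never comonotone and the kernel always has an atom. These equilibria therefore cannot be found by comonotone methods, or by methods that assume an atomless kernel.

Second, when the inequality fails in the pessimistic range, there is one aggregate wealth, with a continuous distribution, for which every finite economy fails to have an equilibrium. Dividing the investors more finely does not help.

Third, the two results give the exact threshold for two standard families of distortions. The Tversky–Kahneman specification in Example 5.2 of Bi et al. (2018) lies on the side of nonexistence.

Section 2 formulates the problem and states the theorems. Section 3 solves an auxiliary problem in quantiles, and Section 4 turns its solution into an equilibrium. Section 5 proves nonexistence. Section 6 gives examples, and Section 7 concludes.

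## 2. Problem formulation

We describe the market and the investors in Sections 2.1 and 2.2, state the results in Section 2.3, and derive necessary conditions in Section 2.4. Integrals without limits are over $(0,1)$. For a monotone function $G$, $\operatorname{supp}dG$ is the set of points of $(0,1)$ that have no neighborhood on which $G$ is constant.

### 2.1. The financial market

All amounts are discounted. A *claim* is a bounded random variable on $(\Omega,\mathcal F_T,P)$, and the claim $M$ is the aggregate terminal wealth.

**Assumption 2.1.** $M$ has a density bounded by a constant $h$, and there is a uniform random variable independent of $M$.

Let $g$ be the quantile function of $M$, which is strictly increasing. Write $M=g(Z)$ with $Z$ uniform, and put $M^*=\operatorname{ess\,sup}M$.

A *pricing kernel* is an integrable $\rho$ with $\mathbb E\rho=1$. We do not impose positivity, so the uniqueness and nonexistence results also cover signed kernels. The kernel that we construct is positive. When $\mathcal F_T$ is generated by a Brownian motion, it is therefore the state price density of a complete continuous-time market, in which claims are replicated by martingale representation.

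### 2.2. The behavioral mean-variance equilibrium

A *type* is a triple $(w_+,w_-,\ell)$ with $\ell>0$. The distortions $w_\pm$ are continuous on $[0,1]$, with $w_\pm(0)=0$ and $w_\pm(1)=1$. Set

$$a(z)=\ell w_-'(z),\qquad b(z)=w_+'(1-z),\qquad A(z)=\int_0^z a,\qquad B(z)=\int_z^1 b .$$

**Assumption 2.2.** The functions $a$ and $b$ are positive and continuously differentiable on $(0,1)$. Both are non-increasing on some interval $(0,z_*]$, and both tend to $\infty$ as $z\uparrow1$.

We call $(0,z_*)$ the *pessimistic range*, since worse outcomes receive more weight there. Both assumptions hold throughout. As we consider finitely many types, we can fix a common $z_*$ and a constant $\mu>0$ with $a,b\ge\mu$.

Let $X$ have quantile function $G$. Its behavioral mean $k=k(G)$ and behavioral variance $V(G)$ are defined by

$$\int b\,(G-k)^+=\int a\,(G-k)^-,\qquad V(G)=\int b\,[(G-k)^+]^2+\int a\,[(G-k)^-]^2. \tag{2.1}$$

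The first equation says that $k$ minimizes the second expression. For $\ell=1$, these are the target and the objective in problem (2.5) of Bi et al. (2018).

Investor $i\in\{1,\dots,N\}$ has a type, a risk tolerance $\tau_i>0$ and a bounded endowment $e_i$, where $\sum_i e_i=M$. Her objective is

$$U_i(X)=k_i(X)-\frac{V_i(X)}{2\tau_i}.$$

**Definition 2.1.** An *equilibrium* is a pricing kernel $\rho$ together with claims $X_1,\dots,X_N$ such that $\sum_iX_i=M$ and each $X_i$ maximizes $U_i$ among the claims with $\mathbb E[\rho X]\le\mathbb E[\rho e_i]$.

In particular, $X_i$ has the least behavioral variance among claims with the same price and behavioral mean. Since $U_i(X+c)=U_i(X)+c$, it maximizes $U_i(X)-\mathbb E[\rho X]$ over all claims. Conversely, such maximizers with sum $M$ form an equilibrium after adding the constants $\mathbb E[\rho(e_i-X_i)]$, whose sum is zero. Thus the endowments play no further role.

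A *population* consists of types $j=1,\dots,J$ with total risk tolerances $\theta_j>0$. An *economy drawn from it* is a finite set of investors in which the tolerances of type $j$ add up to $\theta_j$. The no-satiation condition is

$$\sum_j\frac{\theta_j}{L_j}>1,\qquad L_j:=\int a_j\,(M^*-g). \tag{2.2}$$

Without distortion and loss aversion, (2.2) says that the classical kernel $1-(M-\mathbb EM)/\sum_j\theta_j$ has a positive lower bound.

### 2.3. Main results

**Theorem 2.1.** *Suppose that (2.2) holds and that every type satisfies*

$$\ell\,w_-'(z)\ge w_+'(1-z),\qquad 0<z<1. \tag{2.3}$$

*Then there are $\tau_*>0$ and a positive non-increasing function $q$ such that the following hold for economies drawn from the population.*

*(i) If $\max_i\tau_i\le\tau_*$, an equilibrium exists.*

*(ii) In every equilibrium, whatever the sizes $\tau_i$, we have $\rho=q(Z)$. The law of $(X_i-k_i(X_i))/\tau_i$ is also unique and depends only on the investor's type.*

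*(iii) In every equilibrium, $\rho$ has an atom at its minimum and $\sum_i\operatorname{ess\,sup}X_i>M^*$. In particular, the allocation is not comonotone.*

*(iv) If $J=1$, there are constants $k<\beta$ and an open set $O\subset(0,1)$ such that $q$ is constant on each component of $O$, and*

$$\rho=\big[a(Z)\mathbf 1_{M<k}+b(Z)\mathbf 1_{M>k}\big]\frac{\beta-M}{\theta_1}\qquad\text{a.s. on }\{Z\notin O\}.$$

Some restriction on size is needed in (i), because (iii) excludes an equilibrium with a single investor.

**Theorem 2.2.** *Consider one type for which (2.3) fails at some $z_1\in(0,z_*)$. There is $\eta>0$ with the following property. Let the total risk tolerance be $\theta$, and let $g$ be continuous on $[0,1]$ with*

$$g(z_1)-g(0)<\eta\theta,\qquad \int_{z_1}^1(M^*-g)<\eta\theta,\qquad M^*-g(z_1)>\Big(\frac1{A(z_1)}-\eta\Big)\theta . \tag{2.4}$$

*Then no economy drawn from this population has an equilibrium. For every $\theta>0$, some such $M$ satisfies Assumption 2.1 and (2.2).*

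Condition (2.4) describes a market exposed to a crash with probability about $z_1$. The crash is large enough to bring the market near the boundary of (2.2), or beyond it. The two theorems immediately give the following.

**Corollary 2.1.** *Fix $w_\pm$, and suppose that*

$$\ell^*:=\sup_{0<z<1}\frac{w_+'(1-z)}{w_-'(z)}=\sup_{0<z<z_*}\frac{w_+'(1-z)}{w_-'(z)}.$$

*For the type $(w_+,w_-,\ell)$, the following are equivalent.*

*(a) $\ell\ge\ell^*$.*

*(b) For all $M$ and $\theta$ satisfying Assumption 2.1 and (2.2), some finite economy has an equilibrium.*

*(c) For all such $M$ and $\theta$, every finite economy with sufficiently small $\max_i\tau_i$ has an equilibrium.*

### 2.4. Problem formulation via quantile

The two lemmas of this subsection do not use (2.3). The first rests on the rearrangement argument of Dybvig (1988) and Jin and Zhou (2008). The *law of $G$ on an interval* means the image under $G$ of Lebesgue measure on that interval.

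**Lemma 2.1.** *In an equilibrium, let $q$ be the non-increasing rearrangement of $\rho$, and let $G_i$ be the quantile function of $X_i$. Put $\bar G=\sum_iG_i$ and $\Delta(z)=\int_0^z(g-\bar G)$. Then:*

*(i) $G_i$ maximizes $U_i(G)-\int qG$ over bounded non-decreasing $G$.*

*(ii) $\Delta\ge0$, $\Delta(1)=0$, and $\Delta=0$ on $\operatorname{supp}dq$.*

*(iii) $\rho=q(Z)$. If $I$ is a maximal interval on which $q$ is constant, then $X_i$ on $\{Z\in I\}$ has the law of $G_i$ on $I$.*

**Proof.** Put $z_c=P(\rho>c)$. For a claim $X$ with quantile function $G$,

$$\mathbb E[\rho X]-\int qG=\int_{\mathbb R}\Big(\mathbb E[X\mathbf 1_{\rho>c}]-\int_0^{z_c}G\Big)dc\ \ge 0. \tag{2.5}$$

The integrand is nonnegative and right-continuous. It vanishes exactly when $X$ on $\{\rho>c\}$ has the law of $G$ on $(0,z_c)$. The probability space is atomless, so for each $G$ some $X$ gives equality in (2.5). Optimality therefore yields (i), and the integrand vanishes identically for each $X_i$. Hence

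$$\int_0^{z_c}\bar G=\mathbb E[M\mathbf 1_{\rho>c}]\ge\int_0^{z_c}g.$$

On the other hand, $\int_0^zg=\mathbb E[M\mathbf 1_{Z<z}]\ge\int_0^z\bar G$ for every $z$, with equality at $z=1$. Thus $\Delta\ge0$, $\Delta(z_c)=0$, and $\{\rho>c\}=\{Z<z_c\}$ a.s. The closure of the points $z_c$ contains $\operatorname{supp}dq$, so (ii) and (iii) follow. □

For a non-increasing $q$ with $\int q=1$, we write

$$Q(z)=\int_0^zq,\qquad \zeta=\sup\{z:q(z)>0\}.$$

Thus $\zeta$ is the smallest maximizer of the concave function $Q$.

**Lemma 2.2.** *Let a nonconstant $G$ maximize $k(G)-V(G)/(2\tau)-\int qG$ over bounded non-decreasing functions. Put $Y=G-k(G)$, $F(y)=|\{Y\le y\}|$, $z^-=F(0-)$ and $z^+=F(0)$. There is $\lambda\ge1/(1+\ell)$ such that*

$$Q(z)\le\int_0^z a\,(\lambda-Y/\tau)\qquad\text{for }z\le z^+, \tag{2.6}$$

$$1-Q(z)\ge\int_z^1 b\,(\lambda-Y/\tau)\qquad\text{for }z\ge z^-. \tag{2.7}$$

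*Equality holds in (2.6) at $z^-$ and at $F(y)$ for $y<0$. Equality holds in (2.7) at $z^+$ and at $F(y)$ for $y>0$. Moreover, $Y<\tau\lambda$ on $(0,\zeta)$ and $Y\ge\tau\lambda$ on $(\zeta,1)$.*

**Proof.** Let $t=\int aY^-=\int bY^+>0$ and $\lambda=t^{-1}\int(bY/\tau+q)Y^+$. Let $\xi$ be either $-\mathbf 1_{(0,z)}$ with $z\le z^+$, or $\chi(Y)$ with $\chi$ Lipschitz and zero on $[0,\infty)$. For small $\varepsilon>0$, the function

$$Y+\varepsilon\xi-\frac{\varepsilon}{t}\Big(\int a\xi\Big)Y^+$$

is non-decreasing and has behavioral mean zero. Differentiating the objective at $\varepsilon=0$ gives $\int[a(\lambda-Y/\tau)-q]\xi\le0$.

The first choice of $\xi$ proves (2.6). The second allows both signs, and so gives equality. Letting $\chi$ approximate $\mathbf 1_{(-\infty,y]}$, and then letting $y\uparrow0$, proves the stated equalities in (2.6).

The choice $\xi=Y^-$ shows that $\lambda=t^{-1}\int(aY/\tau+q)Y^-$. Hence perturbing the gains and rescaling $Y^-$ proves (2.7) and its equalities with the same $\lambda$. Adding (2.6) and the equality in (2.7) at $z^+$ gives $1\le\lambda[A(z^+)+B(z^+)]$, so $\lambda\ge1/(1+\ell)$.

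Finally, let $v=F(\tau\lambda-)\ge z^+$. Equality holds in (2.7) at $v$. Therefore $Q\le Q(v)$ on $[v,1]$ and $Q<Q(v)$ on $[z^-,v)$. By (2.6), $Q<Q(z^-)$ on $[0,z^-)$. Thus $v=\zeta$. □

## 3. The quantile equilibrium

In Sections 3 and 4 we assume (2.2) and $a_j\ge b_j$ for all $j$. In this section each type is treated as one investor, with objective $U_j=k_j-V_j/(2\theta_j)$. Market clearing is replaced by the weaker condition in Lemma 2.1(ii).

### 3.1. The auxiliary problem

Fix a type. Call a measurable $m$ a *weight for $G$* if $b\le m\le a$, with $m=a$ on $\{G<k(G)\}$ and $m=b$ on $\{G>k(G)\}$. Whenever $b\le m\le a$, (2.1) gives $\int m(G-k(G))\ge0$, with equality exactly for weights. Hence

$$k(G)=\min_{b\le m\le a}\frac{\int mG}{\int m}.$$

This is the dual formula for expectiles (Bellini, Klar, Müller, & Rosazza Gianin, 2014), with rank-dependent bounds. See also Mao and Cai (2018).

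It follows that $k$ is concave in $G$. The functional $V$ is a minimum over translations of a strictly convex integral, so it is strictly convex modulo constants. For a weight $m$, the function

$$p=\frac{m\,(\beta-G)}{\theta},\qquad\text{where }\ \beta=k(G)+\frac{\theta}{\int m}, \tag{3.1}$$

is a supergradient of $k-V/(2\theta)$ at $G$, and $\int p=1$. The number $\beta$ is the satiation level.

**Proposition 3.1.** *There are non-decreasing $G_j$ with $V_j(G_j)<\infty$, weights $m_j$ for them, and a non-increasing $q$ with $\int q=1$, with the following properties. Define $p_j,\beta_j$ by (3.1), and put $\bar G=\sum_jG_j$. Then*

$$\Delta(z):=\int_0^z(g-\bar G)\ge0,\qquad \Delta(1)=0,\qquad \Delta=0\ \text{ on }\operatorname{supp}dq, \tag{3.2}$$

$$D_j(z):=\int_0^z(p_j-q)\ge0,\qquad D_j=0\ \text{ on }\operatorname{supp}dG_j. \tag{3.3}$$

**Proof.** See Appendix A. □

We fix such a solution and write $k_j=k_j(G_j)$, $\bar\beta=\sum_j\beta_j$ and $O=\{\Delta>0\}$. By (3.2), $q$ is constant on each component of $O$, and $\bar G=g$ a.e. outside $O$.

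### 3.2. The sign of the pricing kernel

**Lemma 3.1.** *We have $q>0$ and $G_j<\beta_j$ on $(0,1)$. Moreover, $G_j(1-)=\beta_j$ and $\bar\beta>M^*$. In particular, $O$ has a component of the form $(z_0,1)$.*

**Proof.** Let $v=\sup\{z:G_j(z)<\beta_j\}$, which is positive since $k_j<\beta_j$. Either $v=1$ or $v\in\operatorname{supp}dG_j$, so $D_j(v)=0$. The function $\int_0^zp_j$ increases strictly on $[0,v]$ and does not increase afterwards. It dominates $Q$ and equals $Q$ at $v$. Hence $v=\zeta$. Thus $\psi_j:=\beta_j-G_j$ is positive on $(0,\zeta)$ and nonpositive on $(\zeta,1)$. Also $\Delta(\zeta)=0$ by (3.2).

For $z<\zeta$, integration by parts and (3.3) give

$$\int_0^z\Big(m_j-\frac{\theta_jq}{\psi_j}\Big)=\theta_j\int_0^z\frac{dD_j}{\psi_j}=\frac{\theta_jD_j(z)}{\psi_j(z)}\ge0 .$$

The function $f=M^*-g$ is nonnegative and non-increasing, and $a_j\ge m_j$. Therefore $L_j\ge\theta_j\int_0^\zeta qf/\psi_j$.

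Put $\Theta=\sum_j\theta_j/L_j$, $s_j=\theta_j/(L_j\Theta)$ and $\bar\psi=\sum_j\psi_j$. The Cauchy–Schwarz inequality gives $1/\bar\psi\le\sum_js_j^2/\psi_j$ on $(0,\zeta)$. Hence

$$\int_0^\zeta\frac{qf}{\bar\psi}\le\sum_j\frac{s_j^2L_j}{\theta_j}=\frac1\Theta<1. \tag{3.4}$$

Suppose that $\bar\beta\le M^*$. Then $f\ge\bar\psi-\Delta'$, so $f\ge\bar\psi$ a.e. outside $O$. On a component $I\subset(0,\zeta)$ of $O$, we have $\int_I\phi\,\Delta'\le0$ for every bounded non-decreasing $\phi$. Taking $\phi=\min(1/\bar\psi,n)$ and letting $n\to\infty$ gives $\int_If/\bar\psi\ge|I|$. Since $q$ is constant on $I$, the left side of (3.4) is at least $Q(\zeta)\ge1$. This is a contradiction, so $\bar\beta>M^*$.

If $\zeta<1$, then $\bar G\ge\bar\beta>g$ on $(\zeta,1)$, contrary to $\Delta(\zeta)=\Delta(1)$. Hence $\zeta=1$.

Finally, (3.3) gives

$$\frac{\beta_j-G_j(1-)}{\theta_j}\,B_j(z)\le\int_z^1p_j\le\int_z^1q\le1-z .$$

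Since $B_j(z)/(1-z)\to\infty$, we obtain $G_j(1-)=\beta_j$. Then $\Delta(z)=\int_z^1(\bar G-g)>0$ near $1$. □

### 3.3. The optimal quantile on an atom of the kernel

**Lemma 3.2.** *Each $G_j$ is bounded, and is continuous on $O$. For every $\varepsilon>0$ there is $\kappa(\varepsilon)<\infty$ such that $G_j/\theta_j$ is $\kappa(\varepsilon)$-Lipschitz on $I\cap(0,1-\varepsilon]$, for all $j$ and all components $I$ of $O$.*

**Proof.** We drop the index $j$. Let $q=c>0$ on $I$, and define

$$\Gamma=\operatorname{median}\{\beta-c\theta/b,\ k,\ \beta-c\theta/a\}.$$

The first entry is at most the third. If $z\in I\cap\operatorname{supp}dG$, then $D$ has a minimum at $z$. So for small $\delta>0$,

$$\int_{z-\delta}^z(p-c)\le0\le\int_z^{z+\delta}(p-c).$$

The left inequality gives $G(z-)\ge\beta-c\theta/b(z)$. When $G(z-)<k$, it also gives $G(z-)\ge\beta-c\theta/a(z)$. Hence $G(z-)\ge\Gamma(z)$. The right inequality gives $G(z+)\le\Gamma(z)$ in the same way.

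Thus $G$ is continuous on $I$ and equals $\Gamma$ on $I\cap\operatorname{supp}dG$. Any positive increment of $G$ over an interval in $I$ is therefore the increment of $\Gamma$ over a subinterval.

Now $\Gamma$ is non-increasing on $(0,z_*]$. If $I$ extends beyond $z_*$, then $c\le1/z_*$. Since $1/a$ and $1/b$ are Lipschitz on $[z_*,1-\varepsilon]$, the Lipschitz bound follows.

Each $G_j$ is bounded above by $\beta_j$. If zeros of $\Delta$ accumulate at $0$, then $\bar G(0+)\ge g(0+)$, so each $G_j$ is also bounded below. Otherwise a component of $O$ starts at $0$, and the Lipschitz bound applies. □

For bounded non-decreasing $G$, (3.3) gives $\int(p_j-q)G=-\int D_j\,dG\le0$, with equality for $G=G_j$. Since $p_j$ is a supergradient, we conclude that

$$G_j\text{ maximizes }U_j(G)-\int qG,\text{ uniquely up to an additive constant.} \tag{3.5}$$

By scaling, the maximizer for an investor $i$ of type $j$ is $\hat G_i:=(\tau_i/\theta_j)G_j$. Note that $\sum_i\hat G_i=\bar G$ in every economy drawn from the population.

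## 4. The equilibrium allocation

In this section we find claims with quantile functions $\hat G_i$ and sum $M$. We work on one component of $O$ at a time. Section 4.1 treats the components that stay away from $1$, and Section 4.2 treats $(z_0,1)$.

### 4.1. Splitting with Lipschitz quantiles

The next lemma belongs to the theory of sums with given marginals (Mao, Wang, & Wang, 2019; Wang & Wang, 2016). For two uniform marginals it is Theorem 5.1 of Chaudhary and Khandelwal (2026). The proof combines the separation method of Strassen (1965) with a Shapley–Folkman type estimate. For identical functions, that estimate is the one-dimensional inequality of van Hintum, Spink, and Tiba (2020).

**Lemma 4.1.** *Let $H,H_1,\dots,H_N$ be bounded and non-decreasing on $(u_0,u_1)$, with laws $\nu,\nu_1,\dots,\nu_N$. Suppose that $\nu$ has density at most $h$, that each $H_i$ is $(1/h)$-Lipschitz, and that*

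$$\int_{u_0}^z\Big(H-\sum_iH_i\Big)\ge0\quad\text{for all }z,\text{ with equality at }z=u_1.$$

*Then some measure on $\mathbb R^N$ has marginals $\nu_i$ and gives the sum of the coordinates the law $\nu$.*

**Proof.** Let $I_i$ be the closure of the range of $H_i$. Then $\nu_i\ge h\,dx$ on the interval $I_i$. The integral condition says that $H$ is dominated by $\sum_iH_i$ in convex order. In particular, $\nu$ is carried by $\sum_iI_i$.

The measures of mass $u_1-u_0$ on $\prod_iI_i$ form a weakly compact convex set. By separation, it suffices to show that

$$\int\chi\,d\nu\le\sum_i\int\varphi_i\,d\nu_i$$

whenever $\chi$ and $\varphi_i$ are continuous and $\chi(\sum_ix_i)\le\sum_i\varphi_i(x_i)$ on $\prod_iI_i$. By uniform approximation from above, we may take each $\varphi_i$ piecewise linear.

Let $\check\varphi_i$ be the convex envelope of $\varphi_i$, and put $d_i=\varphi_i-\check\varphi_i\ge0$. Then $d_i$ vanishes at the ends of each maximal linear piece of $\check\varphi_i$. List the pieces of all the $\check\varphi_i$ in order of non-decreasing slope. Starting from the left endpoints of the $I_i$, traverse the pieces in this order, moving one coordinate at a time at unit speed. This defines a path $x(y)$, $y\in\sum_iI_i$, with $\sum_ix_i(y)=y$.

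The function $\Psi(y)=\sum_i\check\varphi_i(x_i(y))$ is convex. The current slope is a subgradient of every $\check\varphi_i$ at $x_i(y)$, so $\Psi(\sum_ix_i)\le\sum_i\check\varphi_i(x_i)$ for all $x$. Also, $d_i(x_i(y))=0$ while coordinate $i$ is at rest. Therefore

$$\begin{aligned}\int\chi\,d\nu&\le\int\Psi\,d\nu+\sum_i\int d_i(x_i(y))\,\nu(dy)\\&\le\int_{u_0}^{u_1}\Psi\Big(\sum_iH_i\Big)+h\sum_i\int_{I_i}d_i(x)\,dx\ \le\ \sum_i\int(\check\varphi_i+d_i)\,d\nu_i .\qquad\square\end{aligned}$$

### 4.2. Splitting the top component

Lemma 4.1 need not apply on $(z_0,1)$, however small the investors are, because the slope of $\hat G_i$ can be unbounded near $1$. We first pay out the largest prizes, to one small group at a time, and let the other investors absorb the difference. The strict inequality $\bar\beta>M^*$ leaves room for this.

**Lemma 4.2.** *There is $\tau_*>0$ such that, if $\max_i\tau_i\le\tau_*$, the conclusion of Lemma 4.1 holds for $H=g$ and $H_i=\hat G_i$ on every component of $O$.*

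**Proof.** *Step 1: the constants.* Since $\Delta>0$ on $(z_0,1)$ and $\bar G(1-)>M^*$, there are $z_0<z'<z''<1$ with $\bar G(z')<M^*<\bar G(z'')$. Put $\delta=(M^*-\bar G(z'))/2$.

Let $\nu$ be the law of $g$ on $(z_0,1)$. Let $\omega>0$ be its mass on $(M^*-\delta,M^*]$, and let $\nu^*$ be its normalized restriction to that interval. Let $R$ be the oscillation of $\bar G$, and $\Lambda$ its Lipschitz constant on $[z',z'']$. Put $K=\lfloor2R/\delta\rfloor+1$. Choose $\varepsilon>0$ so that $\alpha=K\varepsilon$ satisfies

$$\alpha<1-z'',\qquad\alpha\le\omega,\qquad\frac{\alpha h\Lambda}{\omega}\le\frac12,\qquad\alpha R\le\min_{[z',z'']}\Delta .$$

None of these constants depends on the economy. Choose $\tau_*$ so that $2\tau_*\kappa(\varepsilon)\le1/h$ and each $\hat G_i$ has oscillation at most $\delta/2$. All components other than $(z_0,1)$ lie in $(0,1-\varepsilon]$, so Lemmas 3.2 and 4.1 apply to them.

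*Step 2: the largest prizes.* Divide the investors into $K$ groups, some possibly empty, so that the oscillations within each group add up to at most $\delta$. For a group $S$, a rank $v\in(1-\varepsilon,1)$ and a value $y\in(M^*-\delta,M^*]$, let $u$ be the smallest solution in $[z',z'']$ of

$$\sum_{i\in S}\hat G_i(v)+\sum_{i\notin S}\hat G_i(u)=y. \tag{4.1}$$

A solution exists, because the left side is continuous in $u$, is at most $M^*-\delta$ at $z'$, and exceeds $M^*$ at $z''$. The left side is $\Lambda$-Lipschitz in $u$. Hence, for fixed $S$ and $v$, the law of $u$ under $\nu^*(dy)$ has density at most $h\Lambda/\omega$.

Map $dv\,\nu^*(dy)$ to the vector of the $N$ summands in (4.1), and add the resulting measures over the $K$ groups. Call the result $\pi^*$. Under $\pi^*$ the sum of the coordinates has law $\alpha\nu^*\le\nu$. The $i$th marginal is the image under $\hat G_i$ of $\mathbf 1_{(1-\varepsilon,1)}dz+\sigma_i$. Here $\sigma_i$ is carried by $[z',z'']$, has mass $\alpha-\varepsilon$, and has density at most $1/2$.

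*Step 3: the remainder.* Let $r_i$ be the increasing map that carries Lebesgue measure on $(z_0,1-\alpha)$ to $\mathbf 1_{(z_0,1-\varepsilon)}dz-\sigma_i$. It is $2$-Lipschitz and satisfies $z\le r_i(z)\le z+\alpha$, with $r_i(z)=z$ for $z\le z'$. Thus $H_i=\hat G_i\circ r_i$ is $(1/h)$-Lipschitz.

Let $H$ be the non-decreasing function on $(z_0,1-\alpha)$ with law $\nu-\alpha\nu^*$. Then $g\le H\le M^*$ a.e. Put $\tilde\Delta(z)=\int_{z_0}^z(H-\sum_iH_i)$. By (4.1), we have removed the same first moment from the sum as from the marginals, so $\tilde\Delta(1-\alpha)=0$. We check that $\tilde\Delta\ge0$.

- For $z\le z'$, we have $\tilde\Delta\ge\Delta\ge0$.
- For $z'\le z\le z''$, we have $\tilde\Delta(z)\ge\Delta(z)-\int_{z_0}^z[\bar G(\cdot+\alpha)-\bar G]\ge\Delta(z)-\alpha R\ge0$.
- For $z\ge z''$, we have $\sum_iH_i>M^*\ge H$, so $\tilde\Delta$ decreases to its final value $0$.

Lemma 4.1 now applies to $H$ and the $H_i$. Adding $\pi^*$ to the measure it provides completes the proof. □

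### 4.3. Proof of Theorem 2.1

(i) Add the measures of Lemma 4.2 over all components of $O$. To this, add the image under $(\hat G_1,\dots,\hat G_N)$ of Lebesgue measure on $(0,1)\setminus O$. We obtain a probability measure $\pi$ whose marginals have quantile functions $\hat G_i$, and under which the sum has the law of $M$.

Using the independent uniform variable, sample $(X_1,\dots,X_N)$ from the conditional law of $\pi$ given that the sum equals $M$. Put $\rho=q(Z)$. By (2.5), $\mathbb E[\rho X_i]\ge\int q\hat G_i$ for each $i$. By (3.2), $\mathbb E[\rho M]=\int qg=\int q\bar G$, so all these inequalities are equalities. Then (2.5) and (3.5) show that $X_i$ maximizes $U_i(X)-\mathbb E[\rho X]$. This gives an equilibrium.

(ii) Take any equilibrium, and let $q^\circ$, $G_i^\circ$ and $\bar G^\circ$ be the objects of Lemma 2.1. We have $\int q^\circ\bar G^\circ=\int q^\circ g\ge\int q^\circ\bar G$. Optimality of the $G_i^\circ$ therefore gives $\sum_iU_i(G_i^\circ)\ge\sum_iU_i(\hat G_i)$. We also have $\int q\bar G^\circ\le\int qg=\int q\bar G$. Together with (3.5), this forces each $G_i^\circ-\hat G_i$ to be constant. The laws are thus unique, and $\bar G^\circ=\bar G$.

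It remains to show that $W(z)=\int_0^z(q^\circ-q)$ vanishes. By Lemma 2.1(ii), $W$ is affine on each component of $O$. Each $G_j$ is nonconstant, and is optimal for both $q$ and $q^\circ$. Apply Lemma 2.2 to both, and let $c_j$ be the difference of the two multipliers. Then

$$W=c_jA_j\ \text{ at }F_j(y)\text{ for }y<0,\qquad W=-c_jB_j\ \text{ at }F_j(y)\text{ for }y>0.$$

By Lemma 3.1, the points $F_j(y)$ approach $1$ from below as $y\uparrow\beta_j-k_j$. Near $1$ we have $W(z)=O(1-z)$, whereas $B_j(z)/(1-z)\to\infty$. So $c_j=0$ for every $j$. The closure of the points $F_j(y)$, $y\ne0$, contains $\operatorname{supp}dG_j$. Hence $W=0$ on $\operatorname{supp}d\bar G$.

On a component of $O$, the continuous function $\bar G$ is nonconstant, since otherwise $\Delta$ would be convex there with zero end values. So the affine function $W$ has infinitely many zeros in that component, and vanishes on it. On an open interval disjoint from $O$, $\bar G=g$ is strictly increasing, and again $W=0$. By continuity $W\equiv0$, and Lemma 2.1(iii) gives $\rho=q(Z)$.

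(iii) The function $q$ is constant on $(z_0,1)$, and $\sum_i\operatorname{ess\,sup}X_i=\bar G(1-)=\bar\beta>M^*$.

(iv) Outside $O$ we have $G_1=g$ a.e. Since $g$ is strictly increasing, almost every point outside $O$ lies in $\operatorname{supp}dG_1$. On that set $D_1=0$, and hence $D_1'=0$ a.e. So $q=p_1$ a.e. outside $O$, which is the stated formula. □

## 5. Nonexistence of equilibrium

In this section we prove Theorem 2.2. An investor whose wealth crosses its behavioral mean continuously needs the state price $\lambda a$ just before the crossing and $\lambda b$ just after it. Prices are non-increasing in rank, so this is impossible near $z_1$. We show that some investor must cross there, and that a finite market cannot let her jump instead.

**Proof of Theorem 2.2.** Choose $z_1<z_2<z_3<z_*$ with $a(z_1)<b(z_3)$. Choose $\varepsilon>0$, and then $\eta>0$, so that

$$\varepsilon<\frac1{1+\ell},\qquad\frac{\varepsilon}{z_3-z_2}<\frac{\mu}{1+\ell},\qquad(1-\varepsilon)A(z_2)>A(z_1),$$

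$$\eta<\varepsilon(z_2-z_1),\qquad\eta\Big(1+\frac{1+\ell/\mu}{1-z_1}\Big)<\frac{\varepsilon}{A(z_1)}.$$

Suppose that an equilibrium exists, and use the notation of Lemma 2.1. By scaling, the optimal value in Lemma 2.1(i) is $\tau_i$ times a number common to all investors. Optimizing over multiples of $G_i$ shows that this value is $V(G_i)/(2\tau_i)$. Since $M$ is nonconstant, it follows that every $G_i$ is nonconstant. Let $Y_i$, $F_i$ and $\lambda_i$ be as in Lemma 2.2.

***Step 1: the quantiles are continuous in the bad states.***

Suppose that $q=c\ge0$ on an open interval $I\subset(0,z_*)$. On $I\cap\{Y_i<0\}$, replace $Y_i$ by its $a$-weighted average. This preserves monotonicity and the behavioral mean. By Chebyshev's integral inequality it does not raise the cost, because $a$ is non-increasing. It strictly lowers the variance unless $Y_i$ is constant there. The same argument applies to gains, with weight $b$. Hence

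$$Y_i\text{ takes at most one negative and one positive value on }I. \tag{5.1}$$

If $I$ were a maximal interval of constancy of $q$, Lemma 2.1(iii) would show that $M=\sum_iX_i$ takes finitely many values on $\{Z\in I\}$. This is impossible, because $M$ has a density.

Let $\hat z$ be the least $z\in[0,z_*]$ such that $q$ is constant on $(z,z_*)$, and put $u=\min(\zeta,\hat z)$. We have just shown that $q$ is strictly decreasing on $(0,u)$. By construction,

$$q\le0\text{ on }(u,1),\quad\text{or}\quad q\text{ is constant on }(u,z_*). \tag{5.2}$$

By Lemma 2.1(ii), $\Delta=0$ on $[0,u]$. So $\bar G=g$ on $(0,u)$, and $\Delta\ge0$ gives $\bar G(u+)\le g(u)$. Since $g$ is continuous, $\bar G$ has no jump in $(0,u]$. Therefore every $Y_i$ is continuous at each point of $(0,u]$.

***Step 2: some investor bears the crash as a loss.***

Put $s=\min(u,z_1)$. Then $\bar G(s+)\le g(z_1)$ and $\bar G(s+)-\bar G(0+)<\eta\theta$. Define

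$$d_i=\frac1{1-z_1}\int_{z_1}^1G_i-G_i(s+).$$

From $\Delta(z_1)\ge0$ and (2.4),

$$\sum_id_i>\Big(\frac1{A(z_1)}-\eta-\frac{\eta}{1-z_1}\Big)\theta .$$

If $Y_i(s+)\ge0$, then

$$\mu(1-z_1)d_i\le\int bY_i^+=\int aY_i^-\le\ell\,[G_i(s+)-G_i(0+)].$$

These investors contribute at most $\ell\eta\theta/(\mu(1-z_1))$ to the sum. By the choice of $\eta$, some other investor, say investor 1, satisfies

$$y_0:=Y_1(s+)<0,\qquad d_1>\frac{(1-\varepsilon)\tau_1}{A(z_1)}. \tag{5.3}$$

***Step 3: the good states are cheap.***

We claim that

$$q<\frac{\mu}{1+\ell}\quad\text{on }(\min(u,z_3),1). \tag{5.4}$$

By (5.2), it suffices to prove this on $(z_3,1)$. That is clear if $\zeta\le z_3$. Otherwise, since $q$ is non-increasing, it suffices to show that $Q(\zeta)-Q(z_2)\le\varepsilon$. There are two cases.

*Case 1: $z_3<\zeta<1$.* Put $\bar\beta=\sum_i[k(G_i)+\tau_i\lambda_i]$. By Lemma 2.2, $\bar G<\bar\beta$ on $(0,\zeta)$ and $\bar G\ge\bar\beta$ on $(\zeta,1)$. Since $\Delta(\zeta)=\Delta(1)=0$, we obtain $\bar\beta\le M^*$, and

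$$(z_2-z_1)[\bar\beta-\bar G(z_2-)]\le\int_{z_1}^\zeta(\bar\beta-\bar G)\le\int_{z_1}^\zeta(M^*-g)<\eta\theta .$$

Hence some $i$ has $Y_i(z_2-)>y$, where $y:=\tau_i(\lambda_i-\varepsilon)>0$. Then $v=F_i(y)\le z_2$. Using (2.7) at $\zeta$, and its equality at $v$, we get

$$Q(\zeta)-Q(z_2)\le Q(\zeta)-Q(v)\le\int_v^\zeta b\,(\lambda_i-Y_i/\tau_i)\le\varepsilon .$$

*Case 2: $\zeta=1$.* Now $Q\le1$ and $Y_1<\tau_1\lambda_1$. Put $r=\lambda_1-y_0/\tau_1$, so that $r\ge d_1/\tau_1$. By (5.3), $rA(z_1)>1-\varepsilon$, and hence $rA(z_2)>1$. Let $v=F_1(y_0)\ge s$. Equality in (2.6) gives $Q(v)\ge rA(v)$, so $v<z_2$.

Suppose that $s=u$. Then $q$ equals a constant $c$ on $(u,z_*)$. By (5.1), $v>u$ and $Y_1=y_0$ on $(u,v)$. Comparing (2.6) at $z\uparrow v$ with its equality at $v$ gives $c\ge ra(v)$. Since $a$ is non-increasing,

$$Q(z_2)\ge rA(v)+ra(v)(z_2-v)\ge rA(z_2)>1,$$

which is impossible. So $s=z_1$, and $Q(z_2)\ge Q(v)\ge rA(z_1)>1-\varepsilon$. This proves (5.4).

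***Step 4: the contradiction.***

Let $z^-\le z^+$ be the points of Lemma 2.2 for investor 1. If $z^-<z^+$, then (2.7) and its equality at $z^+$ give $q(z^+-)\ge\lambda_1b(z^+)$. If $z^-=z^+$, then (2.6) and its equality at $z^-$ give $q(z^+-)\ge\lambda_1a(z^+)$. In both cases $q(z^+-)\ge\mu/(1+\ell)$, so (5.4) implies $z^+\le\min(u,z_3)$.

By (5.3), $z^->s$. Hence $s<u$, which means that $s=z_1$, and

$$z_1<z^-\le z^+\le\min(u,z_3).$$

By Step 1, $Y_1$ is continuous and equal to zero at $z^-$ and $z^+$. The points $F_1(y)$ therefore approach $z^-$ strictly from below as $y\uparrow0$, and $z^+$ strictly from above as $y\downarrow0$. Taking difference quotients of the equalities in (2.6) and (2.7) along these points gives

$$q(z^--)=\lambda_1a(z^-)\le\lambda_1a(z_1)<\lambda_1b(z_3)\le\lambda_1b(z^+)=q(z^++).$$

This contradicts the monotonicity of $q$. So no equilibrium exists.

Finally, put $d=(1/A(z_1)-\eta/2)\theta>0$. Let $g$ be the piecewise linear function through $(0,0)$, $(z_1,\delta)$, $(z_1+\delta,d)$ and $(1,d+\delta)$. The corresponding $M$ has a bounded density, and satisfies (2.4) for small $\delta>0$. As $\delta\downarrow0$, $\int a(M^*-g)\to dA(z_1)<\theta$, so (2.2) also holds. □

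**Remark 5.1.** Theorem 2.2 also excludes an equilibrium with finitely many mutual funds. Suppose that infinitely many investors of this type each held cash and a multiple of one of finitely many claims. Pooling the investors who hold the same claim per unit of risk tolerance would give an equilibrium of a finite economy.

## 6. Examples

In this section we compute the threshold of Corollary 2.1 for two families. Write $\bar z=1-z$.

**Example 6.1.** The distortion of Tversky and Kahneman (1992) is $w(z)=z^\gamma/(z^\gamma+\bar z^\gamma)^{1/\gamma}$. Let $\gamma\in[0.6,1)$. Differentiation gives

$$w'(z)=\frac{(z\bar z)^{\gamma-1}\,S(z)}{(z^\gamma+\bar z^\gamma)^{1+1/\gamma}},\qquad S(z)=z+\gamma\bar z-(1-\gamma)z^\gamma\bar z^{1-\gamma}\ge2\gamma-1>0 .$$

Near the endpoints, $(\log w')'=(\gamma-1)(1/z-1/\bar z)(1+o(1))$. So $w'$ decreases near $0$, increases near $1$, and is infinite at both ends. Assumption 2.2 therefore holds for any two such distortions.

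Take $w_+=w_-=w$. Then $w'(\bar z)/w'(z)=S(\bar z)/S(z)$, which tends to $1/\gamma$ as $z\downarrow0$. With $x=\bar z/z$,

$$S(z)-\gamma S(\bar z)=(1-\gamma)\,z\,\big[1+\gamma+\gamma x^\gamma-x^{1-\gamma}\big].$$

The bracket is clearly positive for $x\le1$. For $x\ge1$ it is positive because $x^{1-\gamma}\le(x^\gamma)^{2/3}\le\frac43+\frac13x^\gamma$. Hence Corollary 2.1 applies, with

$$\ell^*=1/\gamma .$$

Example 5.2 of Bi et al. (2018) has $\gamma=0.7$ and $\ell=1$, so Theorem 2.2 applies to it. With the same distortions and $\ell\ge10/7$, Theorem 2.1 applies instead.

If the exponents satisfy $0.6\le\gamma_+<\gamma_-<1$, then $w_+'(1-z)/w_-'(z)\to\infty$ as $z\downarrow0$. Theorem 2.2 then applies for every $\ell$. This includes the original estimates $\gamma_+=0.61$ and $\gamma_-=0.69$.

**Example 6.2.** The distortions of Goldstein and Einhorn (1987) are $w_\pm(z)=\delta_\pm z^\gamma/(\delta_\pm z^\gamma+\bar z^\gamma)$, with $\gamma\in(0,1)$ and $\delta_\pm>0$. Here

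$$w_\pm'(z)=\frac{\delta_\pm\gamma(z\bar z)^{\gamma-1}}{(\delta_\pm z^\gamma+\bar z^\gamma)^2},$$

and Assumption 2.2 holds as before. With $x=(z/\bar z)^\gamma$,

$$\frac{w_+'(1-z)}{w_-'(z)}=\frac{\delta_+}{\delta_-}\Big(\frac{\delta_-x+1}{x+\delta_+}\Big)^2 .$$

If $\delta_+\delta_-\le1$, this ratio is non-increasing. Corollary 2.1 then applies, with $\ell^*=1/(\delta_+\delta_-)$.

## 7. Conclusion

Probability distortion makes mean-variance preferences non-convex in two ways, and the two have different effects on market clearing. The demand for long shots can be met by finitely many sufficiently small investors, who trade lotteries on an atom of the pricing kernel. The preference for jumping across the behavioral mean, which arises where $\ell w_-'(z)<w_+'(1-z)$, can defeat every finite market when it occurs in the pessimistic range. For the families of Section 6, one level of loss aversion separates the two regimes.

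Two questions remain open. First, neither theorem applies when (2.3) fails only at ranks above the pessimistic range. Second, our existence proof uses the boundedness of aggregate wealth through (2.2). Unbounded wealth would call for signed kernels or a monotone version of the criterion.

## Appendix A. The proof of Proposition 3.1

**Proof.** *Step 1: a finite-dimensional problem.* Fix $n$. Maximize $\sum_jU_j(G_j)$ over non-decreasing step functions on the grid $\{r/n\}$, subject to $\Delta\ge0$ at the grid points and $\Delta(1)=0$. Transfers of constants between types change nothing, so we may take all the means $\int G_j$ equal.

Since $\mu\int(G-k_j(G))^2\le V_j(G)$, we have

$$\Big|k_j(G)-\int G\Big|\le\sqrt{V_j(G)/\mu}.$$

Dividing the cell averages of $g$ equally among the types is feasible, and its value is bounded below uniformly in $n$. Hence a maximizer $(G_j^n)$ exists. The numbers $V_j(G_j^n)$, $k_j^n:=k_j(G_j^n)$ and $\|G_j^n\|_2$ are bounded uniformly in $n$.

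The objective is finite and concave, and the constraints are polyhedral, so Lagrange multipliers exist. They define a non-increasing step function $q^n$ that jumps only where $\Delta^n=0$. Each $G_j^n$ maximizes $U_j(G)-\int q^nG$ over the cone of non-decreasing step functions.

On the space of step functions, $k_j$ is the minimum of a compact convex family of linear functionals, so its supergradients are the minimizing functionals. The convex function $V_j$ is differentiable, because it is touched from above by the differentiable function obtained by freezing $k$. Thus every supergradient of $U_j$ has the form (3.1).

There is therefore a weight $m_j^n$ such that $\int(p_j^n-q^n)\xi\le0$ for all $\xi$ in the cone, with equality for $\xi=G_j^n$. Taking $\xi=\pm1$ gives $\int q^n=1$. Taking $\xi=-\mathbf 1_{(0,r/n]}$ gives $D_j^n\ge0$ at the grid points. The equality gives $D_j^n=0$ at the jumps of $G_j^n$.

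*Step 2: the limit.* By Helly's theorem and the $L^2$ bound, along a subsequence $G_j^n\to G_j$ at continuity points and in $L^1$. We may also assume that $k_j^n\to k_j$. Since $b_j\le m_j^n\le a_j$, we may assume that $m_j^n\to m_j$ weakly in $L^1$. The functions

$$m_j^n(G_j^n-k_j^n)=b_j(G_j^n-k_j^n)^+-a_j(G_j^n-k_j^n)^-$$

converge a.e. Their absolute integrals over a set $E$ are at most $(V_j(G_j^n)\int_Ea_j)^{1/2}$. So they are uniformly integrable and converge in $L^1$.

It follows that $k_j=k_j(G_j)$, that $m_j$ is a weight for $G_j$, and that $\int_0^zp_j^n\to\int_0^zp_j$ uniformly in $z$. Fatou's lemma gives $V_j(G_j)<\infty$.

The concave functions $Q^n$ satisfy $z\le Q^n(z)\le\int_0^zp_1+o(1)$, uniformly in $z$. Along a further subsequence they converge locally uniformly to a concave $Q$ with $z\le Q(z)\le\int_0^zp_1$. Hence $q=Q'$ is non-increasing, $\int q=1$, and $q^n\to q$ at continuity points.

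The inequalities in (3.2) and (3.3), and the equality $\Delta(1)=0$, pass to the limit. Each point of $\operatorname{supp}dq$ is a limit of jump points of $q^n$, and each point of $\operatorname{supp}dG_j$ is a limit of jump points of $G_j^n$. This gives the two support conditions. □
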